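# Extremal Energy Laws and Condition Numbers of Residual Hybrid Filterbanks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a residual hybrid filterbank, each of $J$ fixed filters is followed by a learnable filter of length $T$, initialized as an impulse of height $\mu$ plus Gaussian noise of variance $\sigma^2$. Lostanlen et al. bounded the variance of the energy response of one channel from both sides. We extend their theorem to the distribution of the energy of the whole filterbank, which lies between two noncentral chi-squared laws in convex order. For integer degrees of freedom, these laws also enclose both tail probabilities, with no loss of a constant, outside an explicit window around the mean. We then consider all inputs at once. For fixed filters with smooth frequency responses and $T\to\infty$, the condition number has a sharp threshold at $\mu^2=\sigma^2T\log T/J_0$, where $J_0\geq1$ is the least number of filters covering a frequency. At a fixed multiple above this threshold, and under a nondegeneracy condition, its rescaled fluctuations converge to a weighted sum of two independent Gumbel variables.**

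***Index Terms*—convex order, convolutional neural networks, extreme value theory, filterbank analysis, Gaussian quadratic forms.**

## I. Introduction

Randomly initialized convolutional layers distort the energy of strongly autocorrelated signals, which are common in audio [1]. To limit this effect, Lostanlen et al. [2] combine fixed filters, learnable filters, and shortcut connections:

**Definition I.1.** A *residual hybrid filterbank (RHF)* maps $\boldsymbol x\in\mathbb R^N$ to the circular convolutions $\boldsymbol w_j*\boldsymbol\psi_j*\boldsymbol x$, $1\le j\le J$. The $\boldsymbol\psi_j\in\mathbb C^N$ are fixed. The $\boldsymbol w_j\sim\mathcal N(\mu\boldsymbol\delta,\sigma^2\mathbf I)$ are independent, real, and of length $T\le N$. Here $\boldsymbol\delta$ is the unit impulse, $\mu\ge0$, and $\sigma>0$.

With $m=\mu^2+\sigma^2T$, their main theorem [2, Theorem II.4] states that, for nonzero $\boldsymbol\psi_j$,

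$$\frac2T\Big(1-\frac{\mu^4}{m^2}\Big)\le\frac{\mathbb V\big[\|\boldsymbol w_j*\boldsymbol\psi_j\|^2\big]}{\mathbb E\big[\|\boldsymbol w_j*\boldsymbol\psi_j\|^2\big]^2}\le2\Big(1-\frac{\mu^4}{m^2}\Big).\tag{1}$$

This controls one moment, for one channel and one input. In this article, we lift these three restrictions. In doing so, we give an asymptotic answer to the question, left open in [2], of the distribution of the condition number.

The closest comparison theorems concern centered Gaussian quadratic forms, i.e., $\mu=0$. In that case, convex order follows from majorization [3]. Székely and Bakirov [4] found the extremal probabilities at given trace, and Roosta-Khorasani and Székely [5] ordered tails by majorization. Hallman [6] took the effective rank into account and conjectured where the tail regions then begin. We borrow from [4]–[6] the method of interpolating Laplace transforms and locating the mode of an auxiliary density. That method needs unimodality, which can fail for noncentral laws [7]. We therefore build interpolations whose auxiliary densities are log-concave.

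For the condition number, a heuristic scaling law for plain convolutional layers is proposed in [1]. Limit laws are known for random circulant matrices [8] and for the minimum modulus of a Gaussian polynomial [9]. These works involve neither shortcuts nor fixed filters.

Section II treats a given input, and Section III treats all inputs simultaneously. Section IV evaluates the results on examples, Section V lists what remains open, and Section VI contains the proofs.

## II. Distribution of the energy response

**Definition II.1.** Let $\boldsymbol y_j=\boldsymbol\psi_j*\boldsymbol x$ and assume $\mathcal E=\sum_j\|\boldsymbol y_j\|^2>0$. The *energy gain* is

$$X=\frac1{\mathcal E}\sum_{j=1}^J\|\boldsymbol w_j*\boldsymbol y_j\|^2=\sum_{j=1}^J\boldsymbol w_j^{\mathsf T}\mathbf Q_j\boldsymbol w_j,$$

where $\mathbf Q_j[t,t']=\mathcal E^{-1}\operatorname{Re}\sum_n\overline{\boldsymbol y_j[n-t]}\,\boldsymbol y_j[n-t']$ for $0\le t,t'<T$. Its *effective rank* is $\rho=T/\max_j\|\mathbf Q_j\|_{\rm op}$, which lies in $[1,JT]$.

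**Definition II.2.** For real $d>0$, let $X_d$ be $\sigma^2T/d$ times a noncentral chi-squared variable with $d$ degrees of freedom and noncentrality $d\mu^2/(\sigma^2T)$. It has mean $m$ and variance $\frac2d(m^2-\mu^4)$.

**Theorem II.3.** *Given an RHF and an input with $\mathcal E>0$, let $1\le d\le\rho$ and $\lambda=\sigma^2T/d$. For every convex $\phi:\mathbb R\to\mathbb R$,*

$$\mathbb E[\phi(X_{JT})]\le\mathbb E[\phi(X)]\le\mathbb E[\phi(X_d)].\tag{2}$$

*The tails satisfy*

$$\begin{aligned}\mathbb P[X\ge u]&\ge\mathbb P[X_{JT}\ge u]&&\text{for }u\ge m+4\lambda,\\ \mathbb P[X\le u]&\ge\mathbb P[X_{JT}\le u]&&\text{for }u\le m-2\lambda.\end{aligned}\tag{3}$$

*If $d=1$ or $d\ge2$, they also satisfy*

$$\begin{aligned}\mathbb P[X\ge u]&\le\mathbb P[X_d\ge u]&&\text{for }u\ge m+2\lambda,\\ \mathbb P[X\le u]&\le\mathbb P[X_d\le u]&&\text{for }u\le m-4\lambda.\end{aligned}\tag{4}$$

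*Note.* Inequality (1) is the case $J=d=1$, $\boldsymbol x=\boldsymbol\delta$, $\phi(u)=u^2$ of (2). Some window around the mean must be excluded from (4), since $\mathbb P[X_2\ge m]>\mathbb P[X_1\ge m]$ when $\mu=0$. Relative to $m$, our window has width $6\lambda/m\le3\,\mathbb V[X_d]/m^2$, so it shrinks like the relative variance. For $\mu=0$ and $d=1$, a narrower window is known [4].

**Proposition II.4.** We have $\mathbb V[X]=\mathbb V[X_{JT}]$ if and only if $\mathbf Q_j=\mathbf I/J$ for all $j$. For $1\le d\le\rho$, we have $\mathbb V[X]=\mathbb V[X_d]$ if and only if all nonzero eigenvalues of the $\mathbf Q_j$ equal $T/d$. In each case, the two laws coincide.

*Note.* For $\boldsymbol x=\boldsymbol\delta$, the filters $\boldsymbol\psi_j=\boldsymbol\delta$ thus attain all lower bounds, and $J=d$ equal constant filters attain all upper bounds. The proposition also corrects the equality case in [2, Theorem II.4], which admits only impulses: with $N=4$, the filter $(1,1,1,-1)$ attains the lower bound too. Likewise, for complex signals, the autocorrelation in [2, Proposition II.3] should be replaced by its real part.

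## III. Distribution of the condition number

In this section, $J$ is fixed, and each $\boldsymbol\psi_j$ is the $N$-periodization of a fixed sequence with $\sum_{n\in\mathbb Z}|n\,\psi_j[n]|<\infty$. We write $\widehat\psi_j(\omega)=\sum_n\psi_j[n]e^{-i\omega n}$ and

$$P_j(\omega)=\tfrac12\big(|\widehat\psi_j(\omega)|^2+|\widehat\psi_j(-\omega)|^2\big),\qquad J_0=\min_\omega\#\{j:P_j(\omega)>0\}.$$

We assume that every frequency is covered, i.e., $J_0\ge1$.

**Definition III.1.** Let $A$ and $B$ be the minimum and maximum, over unit vectors $\boldsymbol x\in\mathbb R^N$, of

$$\frac1{\sigma^2T\log T}\sum_{j=1}^J\|\boldsymbol w_j*\boldsymbol\psi_j*\boldsymbol x\|^2.$$

The *condition number* is $\kappa=B/A$. Given $c\ge0$, let $a$ and $b$ be the minimum and maximum of

$$H(\omega,\boldsymbol z)=\sum_{j=1}^JP_j(\omega)|c+z_j|^2$$

over $\omega\in[0,\pi]$ and $\boldsymbol z\in\mathbb C^J$ with $\|\boldsymbol z\|\le1$.

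**Theorem III.2.** *Let $T\to\infty$, with arbitrary $N\ge T$ and $\mu/(\sigma\sqrt{T\log T})\to c\in[0,\infty)$. Then $(A,B)\to(a,b)$ in probability. Moreover, in probability,*

$$\kappa\to\begin{cases}\infty&\text{if }c^2J_0\le1,\\ b/a<\infty&\text{if }c^2J_0>1.\end{cases}$$

*Note.* The bounds in (1) tend to zero as soon as $\mu/(\sigma\sqrt T)\to\infty$. Stability over all inputs requires $\mu/(\sigma\sqrt T)$ to reach $\sqrt{\log T/J_0}$.

When $c^2J_0>1$, let $\gamma_-(\omega)>0$ and $\gamma_+(\omega)>\max_jP_j(\omega)$ be the unique solutions of

$$\sum_{j=1}^J\Big(\frac{cP_j(\omega)}{\gamma_\pm(\omega)\mp P_j(\omega)}\Big)^2=1.\tag{5}$$

**Theorem III.3.** *In the setting of Theorem III.2, let $c^2J_0>1$. Assume that $\gamma_-(\omega)$ takes a single value $\gamma_-$ at the minimizers of $H$, and that $\gamma_+(\omega)$ takes a single value $\gamma_+$ at its maximizers. Then there are deterministic sequences $a_T\to a$ and $b_T\to b$ such that*

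$$\log T\,\big(a_T-A,\;B-b_T\big)\to(\gamma_-G,\;\gamma_+G')$$

*in distribution, where $G,G'$ are independent with distribution function $\exp(-e^{-y})$. Hence, with $\kappa_T=b_T/a_T$,*

$$\log T\,\Big(\frac\kappa{\kappa_T}-1\Big)\to\frac{\gamma_-}aG+\frac{\gamma_+}bG'.\tag{6}$$

*Note.* The assumption on $\gamma_\pm$ holds if each extremum of $H$ is reached at one frequency only. It also holds if $J=1$ or if the $P_j$ are constant.

## IV. Numerical examples

Take $\sigma^2T=3$, $\mu=10$, and any RHF and input with $\rho\ge3$. The variance bound from (2) and Cantelli's inequality give $\mathbb P[X\ge169]\le0.086$ and $\mathbb P[X\le49]\le0.123$. By (4), the exact worst cases are approximately $0.0018$ and $0.0009$.

Next, take the Haar pair $\psi_1=(1,1)/2$ and $\psi_2=(1,-1)/2$. Then $J_0=1$ and the threshold is $c=1$. Above it, $H$ is extremal at $\omega\in\{0,\pi\}$, with $a=(c-1)^2$, $b=(c+1)^2$, and $\gamma_\pm=c\pm1$. For $c=2$, we obtain $\kappa\to9$, and the limit in (6) is $G+G'/3$. For two unit impulses, the threshold is $c=1/\sqrt2$, and $c=2$ gives a limit of about $4.38$.

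## V. Conclusion

The two laws behind the variance bounds (1) are extremal for all convex statistics and, away from the mean, for both tails. For long filters, good conditioning calls for a shortcut of order $\sigma\sqrt{T\log T}$. We do not claim that the windows in Theorem II.3 are optimal, and (4) is not proved for $1<d<2$, where one may use $d=1$. The centering in Theorem III.3 is implicit. The law of $\kappa$ at or below the threshold, or for finite $T$, is not determined here.

## VI. Lemmata and Proofs

For a finite measure $M$ on a bounded subset of $(0,\infty)$, let $Z_M\ge0$ have Laplace transform

$$\mathcal L_M(z)=\mathbb E\big[e^{-zZ_M}\big]=\exp\Big(-\int\frac z{1+tz}\,M(dt)\Big).$$

This is the driftless infinitely divisible law with Lévy density $y\mapsto\int t^{-2}e^{-y/t}M(dt)$, a member of Bondesson's class [10]. Its mean is the mass $|M|$, and adding measures adds independent variables. Let $\ell_t$ be Lebesgue measure on $(0,t)$ and $\delta_t$ the point mass at $t$. Then $Z_{\alpha\ell_t}$ is gamma with shape $\alpha$ and scale $t$, and $X_d$ corresponds to $\frac d2\ell_{2\lambda}+\mu^2\delta_{2\lambda}$.

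**Lemma VI.1.** *There are $\theta_i,\nu_i\ge0$, $1\le i\le JT$, such that $X$ has the law of $Z_M$ with*

$$M=\sum_i\big(\tfrac12\ell_{\theta_i}+\nu_i\theta_i\delta_{\theta_i}\big).$$

*They satisfy $\theta_i\le2\lambda$, $\sum_i\nu_i\theta_i=\mu^2$, and, with $\bar\theta=2\sigma^2/J$,*

$$\sum_i(\theta_i-\bar\theta)=\sum_i\nu_i(\theta_i-\bar\theta)=0.\tag{7}$$

*Proof.* Let $q_i$ be the eigenvalues of $\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_J)$, and $v_i$ the coordinates of $(\boldsymbol\delta,\dots,\boldsymbol\delta)$ in an orthonormal eigenbasis. Each $\mathbf Q_j$ has constant diagonal $\|\boldsymbol y_j\|^2/\mathcal E$. Thus $\sum q_i=T$, $\sum v_i^2=J$, and $\sum q_iv_i^2=1$. Moreover, $X=\sum q_i(\mu v_i+\sigma g_i)^2$ with independent standard Gaussians $g_i$. Set $\theta_i=2\sigma^2q_i$ and $\nu_i=\mu^2v_i^2/(2\sigma^2)$. The $i$-th term has Laplace transform $(1+\theta_iz)^{-1/2}\exp(-\nu_i\theta_iz/(1+\theta_iz))$, as required. ∎

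**Lemma VI.2.** *If $K$ is carried by $(0,\theta]$ and $K\ge\ell_\theta$, then $Z_K$ has a log-concave density.*

*Proof.* Let $K_0=K-\ell_\theta$ and $\vartheta>\theta$. Tilting the law of $Z_{K_0}$ by $e^{y/\vartheta}$ multiplies its Lévy density by $e^{y/\vartheta}$, and the product is still nonincreasing. The tail of the tilted Lévy measure is therefore convex and nonincreasing, and so is its generalized inverse $h$.

By the Ferguson–Klass representation [11], the tilted law is that of $\sum_{k\ge1}h(E_1+\dots+E_k)$, with independent standard exponentials $E_k$. Each partial sum is a convex function of a vector with log-concave density. By Prékopa's theorem [12], marginals of log-concave functions are log-concave, so each partial sum has a log-concave distribution function. The same holds for the limit $\widetilde F$ of these functions.

The density of $Z_{K_0+\ell_\vartheta}$ is $\vartheta^{-1}\mathbb E[e^{-(u-Z_{K_0})/\vartheta};Z_{K_0}\le u]$. It is proportional to $e^{-u/\vartheta}\widetilde F(u)$, hence log-concave. It remains to take the pointwise limit $\vartheta\downarrow\theta$. ∎

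**Lemma VI.3.** *In Lemma VI.2, suppose that $K=\sum_k\alpha_k\ell_{t_k}+K'$, a finite sum with $\alpha_k,t_k>0$ and $\sum_k\alpha_k>2$. Let $\xi\ge0$ be such that the measure $K'$ is carried by $[\xi,\theta]$ and $\sum_k\alpha_k(t_k-\xi)\ge0$. Then every mode of $Z_K$ lies in $[\,|K|-2\theta,\;|K|-\xi\,]$.*

*Note.* For a single noncentral chi-squared variable, these bounds are due to Sen; see [7].

*Proof.* As $Z_K$ has a gamma summand of shape greater than two, its density $f$ is $C^1$ with bounded derivative. Let $f_t$ and $f_{tt}$ be the densities of $Z_{K+\ell_t}$ and $Z_{K+2\ell_t}$. Comparing Laplace transforms gives

$$tf_t'=f-f_t,\quad tf_{tt}'=f_t-f_{tt},\quad\int_0^tf_{ss}\,ds=tf_t,\quad uf(u)=\int f_{tt}(u)K(dt).$$

From now on, these functions are evaluated at a mode $u_0$. Since $f$ is nondecreasing up to $u_0$, we have $f_{tt}'\ge0$, and $f_t$ is positive and nonincreasing in $t$. The last identity and its derivative yield

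$$(|K|-u_0)f=\int(f-f_{tt})\,K(dt),\qquad f=\int f_{tt}'\,K(dt).\tag{8}$$

For the upper bound, subtract $\xi$ times the second equation from the first:

$$(|K|-u_0-\xi)f=\sum_k\alpha_k(t_k-\xi)(f-f_{t_k})+\int\big(f-f_t+(t-\xi)f_{tt}'\big)K'(dt).$$

The integral is nonnegative, and the sum is at least $(f-f_\xi)\sum_k\alpha_k(t_k-\xi)\ge0$.

For the lower bound, consider $V(y)=\int_y^\infty f(u_0-s)e^{-s/t}ds$. This function is log-concave, with $V(0)=tf_t$, $V'(0)=-f$, and $\int_0^\infty V=t^2f_{tt}$. Integrating $V(y)\le V(0)e^{yV'(0)/V(0)}$ gives $ff_{tt}\le f_t^2$. Hence, for $t\le\theta$,

$$f-f_{tt}\le(1+f/f_t)(f_t-f_{tt})\le\theta(1+f/f_\theta)f_{tt}'.$$

With $K_0=K-\ell_\theta$, the second equation of (8) reads $\int f_{tt}'K_0(dt)=f_\theta$. The first then gives

$$(|K|-u_0)f\le\theta(f-f_\theta)+\theta(1+f/f_\theta)f_\theta=2\theta f.\qquad∎$$

**Lemma VI.4.** *Let $(M_s)$ be a path of measures of equal mass, from an atomless variable $Y$ to an atomless variable $Y'$. Suppose that $\mathcal L_{M_s}(z)$ is continuous and piecewise $C^1$ in $s$, with*

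$$\partial_s\mathcal L_{M_s}(z)=z^2\sum_k\beta_k(s)\mathcal L_{K_k(s)}(z),\qquad\beta_k(s)\ge0,$$

*where each $Z_{K_k(s)}$ has a density $f_{k,s}$. Then $\mathbb E[\phi(Y)]\le\mathbb E[\phi(Y')]$ for convex $\phi$. If all $f_{k,s}$ are log-concave with modes in $[u_-,u_+]$, then also $\mathbb P[Y\le u]\le\mathbb P[Y'\le u]$ for $u\le u_-$, and $\mathbb P[Y\ge u]\le\mathbb P[Y'\ge u]$ for $u\ge u_+$.*

*Proof.* The Laplace transform of $u\mapsto\mathbb E(u-Z_M)_+$ is $\mathcal L_M(z)/z^2$. By Tonelli's theorem and uniqueness of Laplace transforms, for almost every $u$,

$$\Delta(u):=\mathbb E(u-Y')_+-\mathbb E(u-Y)_+=\int\sum_k\beta_k(s)f_{k,s}(u)\,ds.$$

Thus $\Delta\ge0$, which characterizes convex order when the means agree. Under the mode assumption, $\Delta$ is nondecreasing up to $u_-$ and nonincreasing from $u_+$. Its derivative is the continuous function $\mathbb P[Y'\le u]-\mathbb P[Y\le u]$. ∎

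We call the $K_k(s)$ the *companions* of the path. If mass leaves a scale $\eta$ and arrives at the same rate at a scale $r\ge\eta$, the companion is $M_s+\ell_\eta+\ell_r$, because

$$\frac z{1+\eta z}-\frac z{1+rz}=\frac{(r-\eta)z^2}{(1+\eta z)(1+rz)}.\tag{9}$$

*Proof of Theorem II.3.* Let $\theta=2\lambda$. We construct three paths.

*1) From $X_{JT}$ to $X$.* For $\bar\theta\le r\le\max_i\theta_i$, let $\eta$ and $\eta'$ be the largest numbers in $[0,\bar\theta]$ such that

$$\sum_i(\eta-\theta_i)_+=\sum_i(\theta_i-r)_+,\qquad\sum_i\nu_i(\eta'-\theta_i)_+=\sum_i\nu_i(\theta_i-r)_+.$$

They exist by (7) and are continuous and piecewise linear in $r$. Define $M_r$ by the formula of Lemma VI.1, clipping each $\theta_i$ to $[\eta,r]$ in the first term and to $[\eta',r]$ in the second. This path has constant mass $m$ and leads from $X_{JT}$ to $X$.

Let $\beta=\frac12\#\{i:\theta_i>r\}$ and $\beta'=\sum_{\theta_i>r}\nu_i$. Differentiating the two constraints shows that

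$$\partial_r\log\mathcal L_{M_r}=\beta\Big(\frac z{1+\eta z}-\frac z{1+rz}\Big)+\beta'\Big(\frac z{(1+\eta'z)^2}-\frac z{(1+rz)^2}\Big).$$

By (9) and a difference of squares, the companions are

$$M_r+\ell_\eta+\ell_r,\qquad M_r+2\ell_{\eta'}+\ell_r,\qquad M_r+\ell_{\eta'}+2\ell_r.$$

Each is carried by $(0,r]$ and dominates $\ell_r$. We apply Lemma VI.3 with top scale $r$, taking $\xi=0$ for the first and $\xi=\eta'$ for the other two. The latter choice is allowed because the atoms lie in $[\eta',r]$ and the gamma scales of $M_r$ have average $\bar\theta\ge\eta'$. All modes lie in $[m-r,m+2r]\subset[m-2\lambda,m+4\lambda]$. Lemma VI.4 gives (3) and the left half of (2).

*2) From $X$ to $X_d$.* The continuous part of $M$ has density $\alpha(t)=\frac12\#\{i:\theta_i>t\}$. This step function is nonincreasing with average $d/2$ on $(0,\theta)$. If it is constant, $X$ already has the law of $X_d$. Otherwise, let $t_0=\sup\{t:\alpha(t)>d/2\}$ and $t_1=\inf\{t:\alpha(t)<d/2\}\ge t_0$. For $0\le\eta\le t_0$, define $r(\eta)\in[t_1,\theta]$ by

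$$\int_0^\eta(\alpha-d/2)=\int_{r(\eta)}^\theta(d/2-\alpha).$$

Let $\eta$ sweep from $0$ to $\theta$, with two kinds of moves:

- While $\eta\le t_0$, replace the density by $d/2$ on $(0,\eta)\cup(r(\eta),\theta)$. This transfers mass from $\eta$ to $r=r(\eta)$. From $t_0$ on, the density is $d/2$ throughout.
- Whenever $\eta<\theta$ meets an atom, pause and transfer its mass at a constant rate to $r=\theta$.

The path ends at $\frac d2\ell_\theta+\mu^2\delta_\theta$. By (9) and Lemma VI.4, this proves the right half of (2).

Consider a companion $K=M_s+\ell_\eta+\ell_r$. It dominates $\ell_\theta$ during a pause. If $d\ge2$, it does so at all times, since $M_s$ has density $d/2\ge1$ on $(r,\theta)$. Moreover, $K=(d/2+1)\ell_\eta+\ell_r+K'$ with $K'$ carried by $[\eta,\theta]$. By Lemma VI.3 with $\xi=\eta$, its modes lie in

$$[m+\eta+r-2\theta,\;m+r]\subset[m-4\lambda,\;m+2\lambda].$$

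This proves (4) for $d\ge2$.

*3) The case $d=1$.* Now $\sum_i\theta_i=\theta$. Let $\theta_1$ be the largest scale, and leave the atoms in place at first. In the continuous part, replace $\theta_i$ by $(1-s)\theta_i$ for $i\ge2$, and $\theta_1$ by $r=\theta_1+s\sum_{i\ge2}\theta_i$, for $0\le s\le1$. The companions are $M_s+\ell_{(1-s)\theta_i}+\ell_r$, and $(1-s)\theta_i+r\le\theta$. Lemma VI.3, with top scale $r$ and $\xi=0$, puts their modes in $[m-\theta,m+\theta]$. The continuous part is now $\frac12\ell_\theta$, and we finish with the pauses of the second path. ∎

*Proof of Proposition II.4.* By Lemma VI.1, $\mathbb V[X]=\frac12\sum\theta_i^2+2\sum\nu_i\theta_i^2$. By (7) and Jensen's inequality, this equals $\mathbb V[X_{JT}]$ exactly when all $\theta_i=\bar\theta$. Since $\theta_i^2\le2\lambda\theta_i$, it equals $\mathbb V[X_d]$ exactly when all $\theta_i\in\{0,2\lambda\}$. In each case, $M$ is the measure of the reference variable. ∎

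We turn to Section III. Let $L=\log T$, $c_T=\mu/(\sigma\sqrt{TL})$, and $\boldsymbol w_j=\mu\boldsymbol\delta+\sigma\boldsymbol g_j$. Define

$$\zeta_j(\omega)=\frac1{\sqrt{TL}}\sum_{t=0}^{T-1}\boldsymbol g_j[t]e^{-i\omega t},\qquad S(\omega)=\sum_jP_j(\omega)|c_T+\zeta_j(\omega)|^2.$$

By Parseval's identity, and since $\boldsymbol x$ and $\boldsymbol w_j$ are real, $A$ and $B$ are the extremes of $S$ on $\Omega=\frac{2\pi}N\mathbb Z\cap[0,\pi]$. With $D(\omega)=T^{-1}\sum_{t<T}e^{-i\omega t}$,

$$\mathbb E\big[\zeta_j(\omega)\overline{\zeta_j(\omega')}\big]=\frac{D(\omega-\omega')}L,\qquad\mathbb E\big[\zeta_j(\omega)\zeta_j(\omega')\big]=\frac{D(\omega+\omega')}L.$$

Let $I=[L/T,\pi-L/T]$. From $|D(\omega)|\le1/(T|\sin(\omega/2)|)$, we get

$$|D(\omega\pm\omega')|\le\frac\pi{T|\omega-\omega'|}\ \text{ on }[0,\pi]^2,\qquad D(\omega+\omega')=O(1/L)\ \text{ on }I^2.\tag{10}$$

We regard complex Gaussian vectors as real ones. If $\boldsymbol V$ is centered Gaussian, of fixed dimension, with covariance at most $\frac{v+o(1)}{2L}\mathbf I$, the chi-squared tail gives, for fixed $r,v>0$,

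$$\mathbb P\big[\|\boldsymbol V\|^2\ge r-o(1)\big]\le T^{-r/v+o(1)}.\tag{11}$$

This applies to $\boldsymbol\zeta(\omega)$ with $v=1$ on $I$, and with $v=2$ everywhere.

**Lemma VI.5.** *We have $\sup\|\boldsymbol\zeta\|\le1+o_{\mathbb P}(1)$ and $\sup_{[0,\pi]\setminus I}\|\boldsymbol\zeta\|=o_{\mathbb P}(1)$. Moreover, for every nonempty open interval $U\subset(0,\pi)$ and every $\|\boldsymbol z\|<1$,*

$$\min_{\omega\in U\cap\Omega}\|\boldsymbol\zeta(\omega)-\boldsymbol z\|=o_{\mathbb P}(1).$$

*Proof.* The upper bounds follow the argument of Salem and Zygmund [13]. A grid of mesh $1/(TL^2)$ has $T^{1+o(1)}$ points, of which $O(L^3)$ lie outside $I$. By (11) and a union bound, both claims hold on the grid. They extend by Bernstein's inequality:

$$\|\boldsymbol\zeta(\omega)-\boldsymbol\zeta(\omega')\|\le T|\omega-\omega'|\sup\|\boldsymbol\zeta\|.\tag{12}$$

For the last claim, fix $\epsilon>0$ with $\|\boldsymbol z\|+\epsilon<1-\epsilon$. As $N\ge T$, we can pick $T^{1-\epsilon+o(1)}$ points of $U\cap\Omega\cap I$ at mutual distances at least $T^{\epsilon-1}$. By (10) and Gershgorin's theorem, the joint covariance of $\boldsymbol\zeta$ at these points is eventually at least $\frac{1-\epsilon}{2L}\mathbf I$. So we may write $\boldsymbol\zeta=\boldsymbol\zeta'+\boldsymbol\zeta''$ there, with independent centered Gaussian terms, where $\boldsymbol\zeta'$ has exactly this covariance.

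The vectors $\boldsymbol\zeta'(\omega)$ are independent. Each lies within $\epsilon$ of $\boldsymbol z$ with probability at least $T^{-(\|\boldsymbol z\|+\epsilon)^2/(1-\epsilon)+o(1)}$. Hence one of them does, with probability tending to one. At the first such point, $\boldsymbol\zeta''=O_{\mathbb P}(L^{-1/2})$ by independence. ∎

*Proof of Theorem III.2.* By Lemma VI.5 and compactness, the set $\{(\omega,\boldsymbol\zeta(\omega)):\omega\in\Omega\}$ converges in probability, in Hausdorff distance, to the product of $[0,\pi]$ and the unit ball. Continuity of $H$ and $c_T\to c$ give $(A,B)\to(a,b)$. Clearly $b>0$. Finally, $H(\omega,\boldsymbol z)=0$ if and only if $z_j=-c$ whenever $P_j(\omega)>0$. Thus $a=0$ if and only if $c^2J_0\le1$. ∎

*Proof of Theorem III.3.* We use the blocking and normal comparison methods of extreme value theory [14]. A Gaussian shift takes the place of explicit tail asymptotics.

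Set $z_j^\pm(\omega)=\pm cP_j(\omega)/(\gamma_\pm(\omega)\mp P_j(\omega))$. By (5), $\boldsymbol z^\pm(\omega)$ are real unit vectors, continuous in $\omega$, and

$$P_j(\omega)\big(c+z_j^\pm(\omega)\big)=\pm\gamma_\pm(\omega)z_j^\pm(\omega).\tag{13}$$

Hence $\boldsymbol z^+$ is the critical point of the strictly concave function $H(\omega,\boldsymbol z)-\gamma_+(\omega)\|\boldsymbol z\|^2$. Likewise, $\boldsymbol z^-$ is that of the strictly convex function $H(\omega,\boldsymbol z)+\gamma_-(\omega)\|\boldsymbol z\|^2$. They are therefore the unique maximizer and minimizer of $H(\omega,\cdot)$ on the unit ball. By compactness, $S(\omega)\ge b-o(1)$ or $S(\omega)\le a+o(1)$ forces $\|\boldsymbol\zeta(\omega)\|\ge1-o(1)$.

*1) Reduction to blocks.* By Lemma VI.5 and Theorem III.2, both extremes are reached in $I$ with probability tending to one. Keep a maximal $1/(TL^2)$-separated subset of $\Omega\cap I$. By (12), and since the $P_j$ are Lipschitz, the extremes change by $O_{\mathbb P}(L^{-2})$.

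Cut $[0,\pi]$ into consecutive intervals of length $L/T$, and delete those whose index lies in one residue class modulo $\lfloor L\rfloor$. By the pigeonhole principle, some class contains the first maximizer or the first minimizer with probability at most $2/\lfloor L\rfloor$. We delete that class. The remaining $O(TL^2)$ points form blocks $W$, each of $O(L^4)$ points and diameter at most $L^2/T$, separated by at least $L/T$. It suffices to study the extremes over these blocks. Define

$$\Lambda_+(u)=\sum_W\mathbb P\big[\max_WS>u\big],\qquad\Lambda_-(u)=\sum_W\mathbb P\big[\min_WS<u\big].$$

These functions are continuous, so we can choose $a_T,b_T$ with $\Lambda_-(a_T)=\Lambda_+(b_T)=1$. For $\epsilon>0$, (11) gives $\Lambda_+(b+\epsilon)\to0$. Lemma VI.5, applied to two separated intervals near a maximizing frequency, gives $\liminf\Lambda_+(b-\epsilon)\ge2$. Thus $b_T\to b$, and similarly $a_T\to a$.

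*2) Regular blocks.* Call $W$ *regular* if, for all $\omega,\omega'\in W$,

$$\|\boldsymbol\zeta(\omega)\|^2+\|\boldsymbol\zeta(\omega')-D(\omega'-\omega)\boldsymbol\zeta(\omega)\|^2\le1+\epsilon_T.$$

In each channel, this pair has Hermitian covariance $\operatorname{diag}(1,1-|D|^2)/L$ and pseudo-covariance $O(L^{-2})$. So (11) applies with $v=1$. There are $T^{1+o(1)}$ pairs within blocks. Hence, if $\epsilon_T\to0$ slowly enough,

$$\sum_W\mathbb P[W\text{ is not regular}]\to0.\tag{14}$$

Suppose that $\|\boldsymbol\zeta\|\ge1-o(1)$ at two points $\omega,\omega'$ of a regular block. Then $\boldsymbol\zeta(\omega')=D(\omega'-\omega)\boldsymbol\zeta(\omega)+o(1)$, so $|D(\omega'-\omega)|\to1$. This forces $T|\omega'-\omega|\to0$, and therefore

$$D(\omega'-\omega)\to1,\qquad S(\omega')=S(\omega)+o(1).\tag{15}$$

Since $a<b$, a regular block cannot contain both a value $b-o(1)$ and a value $a+o(1)$.

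*3) Exponential rate.* Let $u_T\to b$, and fix real numbers $y<s$. We claim that

$$\Lambda_+(u_T+\gamma_+y/L)\ge(e^{-s}-o(1))\Lambda_+(u_T)-o(1).\tag{16}$$

For $\omega\in W$, define a weight and a shift of $\boldsymbol g=(\boldsymbol g_j[t])\in\mathbb R^{JT}$:

$$p_\omega(\boldsymbol g)=\frac{e^{\sqrt LS(\omega)}}{\sum_{\omega'\in W}e^{\sqrt LS(\omega')}},\qquad\boldsymbol e_\omega[j,t]=\frac{s\,z_j^+(\omega)\cos(\omega t)}{\sqrt{TL}}.$$

We have $\|\boldsymbol e_\omega\|^2\le s^2/L$ and $\langle\boldsymbol g,\boldsymbol e_\omega\rangle=s\langle\boldsymbol z^+(\omega),\operatorname{Re}\boldsymbol\zeta(\omega)\rangle$. The shift adds to $\boldsymbol\zeta(\omega')$ the vector

$$\frac s{2L}\big(D(\omega'-\omega)+D(\omega'+\omega)\big)\boldsymbol z^+(\omega).\tag{17}$$

Let $\mathcal A$ be the event $\max_WS>u_T+\gamma_+y/L$. The weights sum to one, so a Gaussian change of variables gives

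$$\mathbb P[\mathcal A]=\sum_{\omega\in W}\mathbb E\Big[\mathbf 1_{\mathcal A}(\boldsymbol g+\boldsymbol e_\omega)\,p_\omega(\boldsymbol g+\boldsymbol e_\omega)\,e^{-\langle\boldsymbol g,\boldsymbol e_\omega\rangle-\|\boldsymbol e_\omega\|^2/2}\Big].$$

Keep only those $\boldsymbol g$ for which $W$ is regular and $\max_WS>u_T$, and only those $\omega$ with $S(\omega)\ge\max_WS-L^{-1/4}$. These $\omega$ have total weight $1-O(L^4e^{-L^{1/4}})$. By compactness, they satisfy $\boldsymbol\zeta(\omega)=\boldsymbol z^+(\omega)+o(1)$ and $\gamma_+(\omega)=\gamma_++o(1)$. Uniformly over the terms kept and over all blocks:

- The exponential factor is $e^{-s}+o(1)$.
- The shift changes $S$ by $O(1/L)$ on $W$, so $p_\omega(\boldsymbol g+\boldsymbol e_\omega)=(1+o(1))p_\omega(\boldsymbol g)$.
- By (10), (13), (15), and (17), the shift raises $S$ at its maximizer in $W$ by $(\gamma_+s+o(1))/L$. Since $s>y$, the indicator equals one for large $T$.

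Summing over $W$ and using (14) proves (16).

Apply (16) with $u_T=b_T$ and let $s\downarrow y$. Then apply it with $u_T=b_T+\gamma_+y/L$ and $-y$ in place of $y$. Together, these give the first limit below. The same argument with $-S$ and $\boldsymbol z^-$ gives the second:

$$\Lambda_+(b_T+\gamma_+y/L)\to e^{-y},\qquad\Lambda_-(a_T-\gamma_-y/L)\to e^{-y}.\tag{18}$$

*4) Independence of the blocks.* Let $R=[a_T-\gamma_-y/L,\;b_T+\gamma_+y'/L]$, and let $q_W$ be the probability that $S$ leaves $R$ on $W$. By (11), $\max_Wq_W\to0$. By Step 2 and (18), $\sum_Wq_W\to e^{-y}+e^{-y'}$. Hence

$$\prod_W(1-q_W)\to\exp(-e^{-y}-e^{-y'}).\tag{19}$$

Let $\tilde{\boldsymbol\zeta}$ be independent of $\boldsymbol\zeta$, with independent blocks, each distributed as in $\boldsymbol\zeta$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $\mathbf 1_R$ except within $L^{-2}$ of the endpoints, and such that $\chi'=O(L^2)$. Put $F=\prod_\omega\chi(S(\omega))$, where $\omega$ runs over all blocks. Writing $C$ and $\tilde C$ for the two covariance matrices, Gaussian integration by parts gives

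$$\mathbb EF(\boldsymbol\zeta)-\mathbb EF(\tilde{\boldsymbol\zeta})=\frac12\int_0^1\sum_{k,l}(C_{kl}-\tilde C_{kl})\,\mathbb E\big[\partial_k\partial_lF(\sqrt\tau\boldsymbol\zeta+\sqrt{1-\tau}\tilde{\boldsymbol\zeta})\big]d\tau.$$

Only frequencies in different blocks contribute. For such a pair, the mixed derivative is $O(L^4)$, and it vanishes unless both interpolated vectors have norm at least $1-o(1)$. By (10), their cross-covariance is $O(L^{-2})$, so (11) bounds the probability of this event by $T^{-2+o(1)}$. By (10) and the separation of the points, $\sum_{k,l}|C_{kl}-\tilde C_{kl}|\le T^{1+o(1)}$. The difference of expectations is thus at most $T^{-1+o(1)}$ in absolute value.

Choose $\chi$ first above and then below $\mathbf 1_R$. As the limit in (19) is continuous in $(y,y')$, it is also the limit of the probability that $S$ stays in $R$ on all blocks. This proves the joint limit law. Equation (6) follows by a first-order expansion of $B/A$, since $a>0$. ∎
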